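# Critical dimension of nonparametric regression for associated and truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessoum and Hamrani (2017) obtained a uniform rate for kernel regression with associated, left truncated data and a fixed number $d$ of covariates. We determine how fast $d$ may grow with the sample size $N$. The covariates lie in the unit cube, the response is bounded, a fixed fraction of the sample escapes truncation, and serial covariances decay geometrically. Suppose that the design density is bounded above and below, and that their smoothness conditions hold with constants free of $d$. Then uniform consistency on an inner cube is possible up to $d\sim2\log N/\log\log N$ and no further. In integrated squared error, association allows much larger dimensions. For $d\ge C\log N$ the minimax risk is $\min\{1,\sqrt d/\log N\}$ up to a factor $O(\log\log N)$, whereas without association it stays away from zero. For the uniform design and regression functions that are $s$-Hölder in each variable, $0<s\le1$, the critical dimension is $(\log N)^{(1+3s)/(1+s)+o(1)}$.

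**Keywords:** association; curse of dimensionality; minimax lower bound; nonparametric regression; random left truncation.

## 1. Introduction

Consider a bounded response $Y$ and a vector $X$ of $d$ covariates with density $v$. The object of interest is
$$m(x):=\mathbb E(Y\mid X=x).$$
Under random left truncation, a pair $(X,Y)$ is recorded, together with an independent variable $T$, only when $Y\ge T$ (Woodroofe 1985). Kernel estimation of $m$ in this model was studied by Ould Saïd and Lemdani (2006) for independent data and by Liang, Li, and Qi (2009) under mixing.

Guessoum and Hamrani (2017) treated associated data. Following Esary, Proschan, and Walkup (1967), a random vector $\xi$ is *associated* if $\operatorname{cov}(f(\xi),f'(\xi))\ge0$ for all bounded nondecreasing $f,f'$. They bounded the uniform error from $n$ observations by
$$O\Big\{\sqrt{\log n/(nh^d)}\vee(\log\log n/n)^\theta\vee h^2\Big\}$$
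for some $\theta>0$. For fixed $d$, the first and last terms balance at the optimal rate of Stone (1982). We ask how far their result can be extended in $d$.

The question is prompted by the form of their hypothesis. They require the *pairs* $(X_i,Y_i)$ to be associated. Unlike a mixing condition, this restricts the law of a single pair. It does not force $m$ to be monotone: if $X$ is uniform on $[0,1]$ and $Y$ is Bernoulli with conditional mean $(1-\sin4\pi X)/2$, then $(X,Y)$ is associated by Lemma A.3(b). We show that the restriction nevertheless weakens the curse of dimensionality, and we prove lower bounds that say by how much.

The table summarises the results under the assumptions of Section 3. "Smooth" means that $v$ is bounded above and below, and that $v$ and $mv$ have bounded first and second partial derivatives, with constants free of $d$.

| Loss | Model | Largest $d$ allowing consistency |
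|---|---|---|
| Uniform | smooth, associated | $(2+o(1))\log N/\log\log N$ |
| Integrated | smooth, association not required | $O(\log N)$ |
| Integrated | smooth, associated | $(\log N)^{2+o(1)}$ |
| Integrated | uniform design, $s$-Hölder with $s\le1$, associated | $(\log N)^{(1+3s)/(1+s)+o(1)}$ |

The closest earlier work concerns monotone functions under product designs. Bshouty and Tamon (1996) showed that monotone Boolean functions can be learned to fixed accuracy from $\exp\{O(\sqrt d\log d)\}$ examples. Lower bounds were given by Blum, Burch, and Langford (1998) and Blais et al. (2015). Kunsch (2019) and Black (2024) obtained nearly matching bounds on continuous domains, and Biau (2026) studied noisy monotone regression on $\{0,1\}^d$.

Our upper bound uses the low-degree method of Bshouty and Tamon. It needs no monotonicity and, in the smooth case, no independence between covariates. The lower bounds cited above use discrete or discontinuous functions, so they do not apply to our classes. We know of no earlier appearance of the exponent $(1+3s)/(1+s)$, or of the two facts about association behind the results, Theorem 3.1 and Proposition 4.2.

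Section 2 defines the estimators and Section 3 states the theorems. Section 4 presents the examples behind the lower bounds. The appendix contains the proofs.

## 2. Model and estimators

Let $(X_i,Y_i)_{i\ge1}$ take values in $[0,1]^d\times[0,1]$, and let $(T_i)$ have distribution function $G$. We observe the triples with $i\le N$ and $Y_i\ge T_i$. Throughout, $N\ge16$, $\psi:=mv$, and $X^{(k)}$ is the $k$th coordinate of $X$. The norm $\|\cdot\|$, the volume $|\cdot|$ and unmarked integrals refer to Lebesgue measure on the cube.

Guessoum and Hamrani assume that the support of $T$ starts strictly below that of $Y$. We use this condition in the normalised form $G(0)>0$, and put
$$I:=\{i\le N:T_i\le0\},\qquad\nu:=\#I.$$
The records in $I$ are all observed, and they are selected independently of the pairs. For an observed record with response $y$, the indicator of $T\le0$ has mean $G(0)/G(y)$. It can therefore replace the usual inverse probability weight.

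For $g=\psi$ let $W_i:=Y_i$, and for $g=v$ let $W_i:=1$. The kernel estimator of $g$ is
$$\hat g^K(x):=\frac1{\nu h^d}\sum_{i\in I}W_iK_d\Big(\frac{x-X_i}h\Big),\qquad K_d(u):=\prod_k(1-|u_k|)_+,\qquad h:=(\log\nu)^{-1/2}.$$

Let $(c_j)_{j\in\{0,1,\dots\}^d}$ be the tensor basis formed from $1$ and $\sqrt2\cos(\pi lt)$, $l\ge1$. For a smoothness index $s$, set
$$Q:=\big\lceil(\log\nu)^{2/(s\wedge1)}\big\rceil,\qquad r:=\Big\lfloor\frac{\log\nu}{2\log(10Q^2)}\Big\rfloor.$$
Let $\mathcal J$ consist of the $j\in\{0,\dots,Q\}^d$ with at most $r$ nonzero entries. The series estimator is
$$\hat g^S:=\sum_{j\in\mathcal J}\Big(\frac1\nu\sum_{i\in I}W_ic_j(X_i)\Big)c_j.$$

The regression estimators $\hat m^K$ and $\hat m^S$ are the ratios $\hat\psi/\hat v$, projected onto $[0,1]$. They equal $0$ if $\nu<3$ or $\hat v\le0$.

## 3. Assumptions and main results

The constants $M\ge1$, $0<\delta\le1$ and $\gamma_0,\gamma>0$ do not depend on $N$ or $d$.

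- **(T)** The $T_i$ are i.i.d., independent of the sequence of pairs, and $G(0)\ge\delta$.
- **(R)** The sequence $(X_i,Y_i)$ is strictly stationary, and every finite family of its coordinates is associated. For $t\ge1$,
$$\rho(t):=\sup_{|i-j|\ge t}\operatorname{cov}\Big(Y_i+\sum_kX_i^{(k)},\,Y_j+\sum_kX_j^{(k)}\Big)\le\gamma_0d^2e^{-\gamma t}.$$
- **(D)** On the cube, $\delta\le v\le M$. The functions $\psi$ and $v$ are $C^2$, with first and second partial derivatives bounded by $M$.
- **(D$_s$)** We have $v=1$, and $|m(x)-m(x')|\le M|x_k-x'_k|^s$ whenever $x$ and $x'$ differ only in coordinate $k$.

Let $\mathcal P_2$ be the class defined by (T), (R) and (D). For $0<s\le1$, let $\mathcal P_s$ be defined by (T), (R) and (D$_s$). Put
$$R_s(N,d):=\inf_{\hat m}\sup_{\mathcal P_s}\mathbb E\|\hat m-m\|^2,\qquad\beta_s:=\frac{1+s}{1+3s}\quad(0<s\le1),\qquad\beta_2:=\frac12.$$

**Remark 3.1.** Assumption (D) is conditions D1 and D3 of Guessoum and Hamrani, with their lower bound on $v$, made uniform in $d$. The factor $d^2$ in (R) allows for the number of terms. They impose association on the latent responses and on the observed pairs, while we impose it on the latent pairs. The two versions agree when nothing is truncated, and all our lower bounds hold in that case.

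The first theorem explains why (D) needs no independence between covariates. Boundedness of $v$ alone gives only $O(d)$ in (1).

**Theorem 3.1.** *If $X$ is associated and has a density $v\le M$ on $[0,1]^d$, then*
$$\kappa:=\sum_{k\ne l}\operatorname{cov}(X^{(k)},X^{(l)})\le13(M-1)\sqrt d.\tag1$$
*For each fixed $M>1$, the order $\sqrt d$ is attained.*

**Theorem 3.2.** *For $s\in(0,1]\cup\{2\}$ there is $C=C(s,M,\delta,\gamma_0,\gamma)$ such that, for all $N$ and $d$,*
$$\sup_{\mathcal P_s}\mathbb E\|\hat m^S-m\|^2\le C\,\frac{d^{\beta_s}\log\log N}{\log N}.$$

Our main result shows that these exponents cannot be improved.

**Theorem 3.3.** *There are an absolute constant $c>0$ and constants $C_s$ such that:*

*(i) if $s\in\{1,2\}$ and $d\ge40000\log N$, then $R_s(N,d)\ge c\min\{1,\sqrt d/\log N\}$;*

*(ii) if $0<s<1$ and $d^{\beta_s}\ge C_s\log N$, then $R_s(N,d)\ge c$.*

*Both bounds hold already for i.i.d. pairs with uniform design, and for estimators that see the untruncated sample.*

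In particular, let $d=\lfloor(\log N)^a\rfloor$. Then $R_s(N,d)\to0$ if $a<1/\beta_s$, and $\liminf R_s(N,d)>0$ if $a>1/\beta_s$.

For the uniform loss used by Guessoum and Hamrani, the threshold is much lower and a kernel estimator attains it.

**Theorem 3.4.** *Let $0<\varepsilon<1$, $D=[1/4,3/4]^d$ and $N\to\infty$.*

*(i) If $d\le(2-\varepsilon)\log N/\log\log N$, then $\sup_{\mathcal P_2}\mathbb E\sup_D|\hat m^K-m|\to0$.*

*(ii) If $d\ge(2+\varepsilon)\log N/\log\log N$, then $\liminf\,\inf_{\hat m}\sup_{\mathcal P_2}\mathbb E\sup_D|\hat m-m|>0$.*

**Remark 3.2.** The threshold in Theorem 3.4 corresponds to $N\approx d^{d/2}$. Krieg (2019) found the same order for the uniform recovery of $C^2$ functions from exact values.

## 4. Study of examples

### 4.1. The kernel estimator under a linear model

When $d$ is of order $\log N$, the minimax risk over each $\mathcal P_s$ tends to zero. Local averaging already fails in this range.

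**Proposition 4.1.** *Let the $X_i$ be i.i.d. uniform, let $T_i<0$, and let $d\ge150\log N$. Take the estimator (9) of Guessoum and Hamrani with any nonnegative kernel, any bandwidth not depending on the responses, and $0/0:=0$. For some $k$, its mean integrated squared error in the associated model $Y=X^{(k)}$ is at least $1/1152$.*

### 4.2. Nonlinear models

For $q:[0,1]^d\to[0,1]$, let $P_q$ be the following law. The vector $X$ is uniform, $\xi$ is Bernoulli with conditional mean $q(X)$, and $Y=(\xi+U)/2$ with $U$ independent and uniform on $[0,1]$. Thus $Y$ has a continuous distribution and $m=1/4+q/2$. If $q$ is nondecreasing, $(X,Y)$ can be written as a nondecreasing function of independent variables, so $P_q$ is associated.

To go beyond monotone $q$, define for bounded $u$ on $[0,1]$
$$H[u](t):=\int_t^1(u-\bar u),\qquad\bar u:=\int_0^1u.$$
Say that a function on the cube has *property (E)* if $H[u]\ge0$ for each of its restrictions $u$ to a line parallel to an axis. This is a conditional form of the expectation dependence of Wright (1987). Nondecreasing functions have it. The proof of Lemma A.2 shows that, for continuous $q$, it is necessary for the association of $P_q$. With some slack it is also sufficient, in every dimension.

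**Proposition 4.2.** *Let $q_0:[0,1]^d\to[0,1]$ be nondecreasing, and let $|g|\le q_0(1-q_0)$. If $q_0+g$ and $q_0-g$ have property (E), then $P_{q_0+g/3}$ is associated.*

All the integrated lower bounds use one random function. Let $(\pi_z)$ be a finite family of positive functions on the cube. Let $U_z$ be uniform on $(0,1)$ and $\omega_z$ uniform on $\{0,1\}$, all independent. Put
$$\Lambda(x):=\sum_z\omega_z\Big(\frac{\pi_z(x)}{U_z}\Big)^2,\qquad\Gamma:=\frac\Lambda{1+\Lambda},\qquad\eta:=\sum_z\Big(\int\sqrt{\pi_z}\Big)^2.\tag2$$
This is a smooth analogue of the random monotone functions of Talagrand (1996). The ratios $\pi_z/U_z$ are borrowed from priority sampling (Duffield, Lund, and Thorup 2007).

For Theorem 3.3(i) we take $q=\Gamma/2$ with the increasing weights
$$\pi_z(x)=\frac1{4\Pi_0}\prod_k(pe^{x_k})^{z_k}(1-p)^{1-z_k},\qquad z\in\{0,1\}^d,\tag3$$
for suitable constants $p$ and $\Pi_0$. For Theorem 3.3(ii) we use
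$$\pi_z(x)=\frac14\prod_k\frac{1+z_k\varphi(x_k)}2,\qquad z\in\{-1,1\}^d,\qquad|\varphi|\le\tfrac12,\quad\int_0^1\varphi=0.\tag4$$
Here $\varphi$ oscillates rapidly, except in two thin layers at the ends of $[0,1]$. A monotone trend concentrated near these layers makes the model associated.

### 4.3. Some comparisons

The gain in Theorem 3.2 is due to association.

**Proposition 4.3.** *Let $d\ge40000\log N$. Over i.i.d. untruncated samples that satisfy (D) but need not be associated, the minimax integrated squared error exceeds an absolute positive constant.*

Association also gives less than monotonicity. Monotone functions can be recovered from values at random points up to dimension $(\log N)^{2-o(1)}$ with no smoothness at all (Kunsch 2019, Theorem 3.3). Under association, the critical exponent decreases from $2$ to $1$ as $s$ decreases from $1$ to $0$.

## 5. Conclusion

Under (T), (R) and (D), uniform consistency of kernel regression extends to $d\sim2\log N/\log\log N$, and no estimator goes further. In integrated error, a series estimator reaches $d=(\log N)^{2-o(1)}$, and the exponent $2$ is optimal.

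Three questions remain open here. A factor $\log\log N$ separates Theorems 3.2 and 3.3(i). For $s<1$ we identify the critical dimension, but not the exact decay of the risk below it. Finally, the Hölder upper bound is proved only for the uniform design.

## Appendix 1. Proofs

The letter $C$ denotes constants depending only on $s,M,\delta,\gamma_0,\gamma$. We write $\sigma(t)=1/(1+e^{-t})$, so that $|\sigma''|\le\sigma'\le1/4$. Also $x_0=(\frac12,\dots,\frac12)$ and $S(x)=\sum_k(x_k-\frac12)$. We begin with three known facts.

**Lemma A.1.** *(a) (Esary, Proschan, and Walkup 1967.) Independent variables are associated. Association is preserved by nondecreasing maps and by joining independent families.*

*(b) (Newman 1980; Bulinski and Shashkin 2007, Chapter 1, Theorem 5.3.) If $\xi$ is bounded and associated, and $f,f'$ have coordinatewise Lipschitz constants $L_k,L'_k$, then*
$$|\operatorname{cov}(f(\xi),f'(\xi))|\le\sum_{k,l}L_kL'_l\operatorname{cov}(\xi_k,\xi_l).$$

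*(c) (Le Cam's two-point bound.) Suppose a real parameter equals $t_0$ and $t_1$ under two laws at total variation distance $\mathrm{TV}$. For $u\in\{1,2\}$, the average of the two risks $\mathbb E|\hat t-t|^u$ is at least $(|t_1-t_0|/2)^u(1-\mathrm{TV})$.*

**Proof of Theorem 3.1.** Let $f_1,f_2,\dots$ be finitely many nonnegative functions of disjoint sets of coordinates, with $\int f_j=1$. Suppose that all are nondecreasing or all are nonincreasing. Taking products over the $j$ with $\mathbb Ef_j(X)>1$, association gives $\prod\mathbb Ef_j(X)\le\mathbb E\prod f_j(X)\le M$. Hence
$$\sum_j(\mathbb Ef_j(X)-1)_+\le M-1.\tag{A1}$$

Let $\varepsilon_k=\sup_t|\mathbb P(X^{(k)}\le t)-t|$, attained at $t_k\in(0,1)$. Apply (A1) to the functions $1\{x_k>t_k\}/(1-t_k)$, and then to $1\{x_k\le t_k\}/t_k$. This yields
$$\sum_k\varepsilon_k\le2(M-1).\tag{A2}$$

Put $\theta=d^{-1/2}$ and $u(t)=\theta e^{\theta t}/(e^\theta-1)$. Write $u=1-p+pw$, where $p=1-u(0)\le\theta/2$. Then $w$ is nonnegative and increasing, with $\int_0^1w=1$. For a set $A$ of coordinates let $Z_A=\prod_{k\in A}u(X^{(k)})$.

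The full product $Z_AZ_{A^c}$ is the average of $\prod_{k\in B}w(X^{(k)})$ over a random set $B$ containing each $k$ independently with probability $p$. One can couple $\lfloor1/p\rfloor\ge1/\theta$ copies of $B$ so that they are disjoint. Applying (A1) to these copies and averaging gives
$$\mathbb EZ_AZ_{A^c}\le1+\theta(M-1).$$
Since $u(1)-u(0)=\theta$, we have $|\mathbb Eu(X^{(k)})-1|\le\theta\varepsilon_k$. By association and (A2),
$$\mathbb EZ_A\,\mathbb EZ_{A^c}\ge\prod_k\mathbb Eu(X^{(k)})\ge1-2\theta(M-1).$$
Thus $\operatorname{cov}(Z_A,Z_{A^c})\le3\theta(M-1)$.

Let $S_A=\sum_{k\in A}(X^{(k)}-\frac12)$. We have $e^{\theta(t-1/2)}=c_\theta u(t)$ with $c_\theta=\sinh(\theta/2)/(\theta/2)\le e^{\theta^2/24}$. The argument above also applies to the reflected vector $(1-X^{(k)})_k$. Therefore
$$\sum_\pm\operatorname{cov}(e^{\pm\theta S_A},e^{\pm\theta S_{A^c}})\le6e^{1/24}\theta(M-1).$$
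By Hoeffding's covariance identity, the left side equals
$$2\theta^2\iint\cosh(\theta(t+t'))\operatorname{cov}(1\{S_A>t\},1\{S_{A^c}>t'\})\,dt\,dt'.$$
The covariances inside are nonnegative, so this is at least $2\theta^2\operatorname{cov}(S_A,S_{A^c})$. The average of $\operatorname{cov}(S_A,S_{A^c})$ over all $A$ is $\kappa/4$. As $12e^{1/24}<13$, (1) follows.

For sharpness, take $v$ proportional to $M^{2|S|/d}$, so that $1/M\le v\le M$. Its logarithm is a convex function of $S$, hence supermodular. Such densities are associated (Karlin and Rinott 1980). By symmetry $\mathbb ES(X)=0$. Write $\operatorname{cov}_0$ for covariance under the uniform law. Since $t\mapsto e^t-t$ increases on $[0,\infty)$,
$$\mathbb ES(X)^2-\frac d{12}\ge\frac{2\log M}{Md}\operatorname{cov}_0(S^2,|S|).$$
By the central limit theorem with convergence of moments, the right side is asymptotic to a positive multiple of $\sqrt d$. By (A2), $\sum_k\operatorname{var}X^{(k)}\le d/12+M$. Subtracting proves the claim. ∎

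Let $\bar g_k$ be the Lebesgue average of $g$ over coordinate $k$, and put $\mathcal I(g)=\sum_k\|g-\bar g_k\|^2$.

**Lemma A.2.** *In $\mathcal P_s$, both $\mathcal I(\psi)$ and $\mathcal I(v)$ are at most $Cd^{\beta_s}$.*

**Proof.** *The case $s=2$.* Let $(g,W)$ be $(\psi,Y)$ or $(v,1)$, so that $\int gf=\mathbb E[Wf(X)]$. Write $(t,x_{-k})$ for $x$ with coordinate $k$ replaced by $t$. We have
$$g(x)-\bar g_k(x)=\int_0^1\partial_kg(t,x_{-k})\,[1\{x_k>t\}-(1-t)]\,dt.$$
Consequently
$$\|g-\bar g_k\|^2=\mathbb E[W(g-\bar g_k)(X)]\le M\varepsilon_k+\int_0^1\operatorname{cov}\big(W\partial_kg(t,X_{-k}),1\{X^{(k)}>t\}\big)\,dt.$$
By (D), the variable $M(Y+\sum_{l\ne k}X^{(l)})-W\partial_kg(t,X_{-k})$ is a nondecreasing function of $(X,Y)$. The last integral is therefore at most $M\operatorname{cov}(Y+\sum_{l\ne k}X^{(l)},X^{(k)})$. Summing over $k$ and using Cauchy–Schwarz,
$$\mathcal I(g)\le M\Big(\sum_k\varepsilon_k+\tfrac12\sqrt{d/4+\kappa}+\kappa\Big).$$
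This is at most $C\sqrt d$ by (1) and (A2).

*The case $s\le1$.* Here $v=1$ and $\psi=m$. Let $f\ge0$ be a function of $x_{-k}$ that is $L$-Lipschitz in each coordinate. Then $Yf(X_{-k})+L\sum_{l\ne k}X^{(l)}$ is nondecreasing in $(X,Y)$. As the covariates are independent, its covariance with $1\{X^{(k)}>t\}$ is
$$\int f(x_{-k})\,H[m(\cdot,x_{-k})](t)\,dx_{-k}\ge0.$$
By continuity, $m$ has property (E). Moreover,
$$\sum_k\int H[m(\cdot,x_{-k})](t)\,dx_{-k}=\operatorname{cov}\Big(Y,\sum_k1\{X^{(k)}>t\}\Big)\le\tfrac12\sqrt{dt}.\tag{A3}$$

Put $w=d^{-1/(1+3s)}$ and $b=w^{1-s}\in[w,1]$. Fix a line, let $u$ be the restriction of $m$ to it, and write $H=H[u]$. Then $H\ge0$, $H(0)=0$ and $H'=\bar u-u$. Expanding $u^2=(\bar u-H')^2$ on $[0,b]$ gives
$$\int_0^1(u-\bar u)^2=\Big(\int_0^1u^2-\frac1b\int_0^bu^2\Big)+\frac1b\int_0^bH'^2-\frac{2\bar uH(b)}b.\tag{A4}$$
The last term is nonpositive. After integration over $x_{-k}$ and summation over $k$, the term in parentheses becomes
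$$-\frac1b\operatorname{cov}\Big(m(X)^2,\sum_k1\{X^{(k)}\le b\}\Big)\le\tfrac12\sqrt{d/b}.$$

For the middle term, let $\lambda$ interpolate $H'$ linearly on a regular grid of $[0,b]$ with mesh in $[w/2,w]$. Then $|\lambda|\le1$, $|H'-\lambda|\le Mw^s$ and $|\lambda'|\le2Mw^{s-1}$. Write $H'^2=H'(H'-\lambda)+H'\lambda$ and integrate the second product by parts. This gives
$$\int_0^bH'^2\le\frac12\int_0^bH'^2+\frac b2M^2w^{2s}+H(b)+2Mw^{s-1}\int_0^bH.$$
Together with (A3) and (A4), it follows that
$$\mathcal I(m)\le M^2dw^{2s}+\tfrac32\sqrt{d/b}+2Mw^{s-1}\sqrt{db}.$$
Each of $dw^{2s}$, $\sqrt{d/b}$ and $w^{s-1}\sqrt{db}$ equals $d^{\beta_s}$. ∎

**Proof of Theorem 3.2.** The loss is at most $1$, so we may assume that $N$ is large and $d\le\log^2N$. By Chebyshev's inequality, $\mathbb P(\nu<\delta N/2)\le C/N$. We condition on a set $I$ with $\nu\ge\delta N/2$, which does not change the law of the pairs. Then $d\le4Q$. Considering separately $\hat v\ge v/2$ and $\hat v<v/2$ shows that
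$$|\hat m-m|\le\frac2\delta\big(|\hat\psi-\psi|+|\hat v-v|\big).\tag{A5}$$

Let $g\in\{\psi,v\}$ have coefficients $g_j$. By Parseval's identity, $\mathcal I(g)=\sum_j\#\{k:j_k\ne0\}\,g_j^2$. By Jackson's theorem on each line, $\sum_{j:j_k>Q}g_j^2\le CQ^{-2(s\wedge1)}$. Lemma A.2 now gives
$$\sum_{j\notin\mathcal J}g_j^2\le\frac{\mathcal I(g)}{r+1}+\frac{Cd}{\log^4\nu}\le C\,\frac{d^{\beta_s}\log\log N}{\log N}.$$

The empirical coefficients are unbiased. For $j\in\mathcal J$, the variable $Wc_j(X)$ has second moment at most $M$ and coordinatewise Lipschitz constants at most $\pi Q2^{r/2}$. By Lemma A.1(b) and (R), its average over $I$ has variance at most $CQ^42^r/\nu$. Also $\#\mathcal J\le(1+dQ)^r\le(5Q^2)^r$. The total variance is thus at most
$$CQ^4(10Q^2)^r/\nu\le CQ^4\nu^{-1/2}\le C/\log N.$$
Inequality (A5) completes the proof. ∎

**Lemma A.3.** *(a) If $u$ is bounded with property (E), and $f$ is bounded and nondecreasing, then $\operatorname{cov}_0(u,f)\ge0$.*

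*(b) Let $X$ be uniform on $[0,1]$, and let $\xi$ be Bernoulli with conditional mean $q(X)$. If $H[q]\ge0$, then $(X,\xi)$ is associated.*

**Proof.** (a) For $d=1$, the function $f$ is almost everywhere a constant plus a positive mixture of indicators $1\{x>t\}$, so the claim is the definition of (E). For general $d$, decompose the covariance by conditioning on the first $d-1$ coordinates. Averaging over the last coordinate preserves both hypotheses, and induction applies.

(b) We may assume that $\xi$ is not constant. The hypothesis says that $X$ is stochastically larger given $\xi=1$ than given $\xi=0$. The conditional quantile transform then represents $(X,\xi)$ as a nondecreasing function of $\xi$ and an independent uniform variable. ∎

**Proof of Proposition 4.2.** Put $q=q_0+g/3$ and $\tau=q_0(1-q_0)$. By Lemma A.1(a), it suffices to show that $(X,\xi)$ is associated. Let $f_1,f_2$ be bounded nondecreasing functions of $(x,\xi)$, and set
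$$\Delta_i=f_i(\cdot,1)-f_i(\cdot,0)\ge0,\qquad F_i=f_i(\cdot,0)+q_0\Delta_i.$$

The functions $q_0$, $q_0-\tau=q_0^2$ and $q_0+\tau=1-(1-q_0)^2$ are nondecreasing with values in $[0,1]$. Hence $F_i$ and $F_i\pm\tau\Delta_i$ are nondecreasing.

The functions $F_i\pm g\Delta_i$ have property (E). Indeed, on a line, $H[F_i\pm g\Delta_i](t)$ is the covariance of $f_i$ with $1\{x_k>t\}$ when $\xi$ has conditional mean $q_0\pm g$. It is nonnegative by Lemma A.3(b).

Let $V=\operatorname{cov}_0(F_1,F_2)\ge0$. We apply Lemma A.3(a) with all choices of signs and add, as in the domination argument of Newman (1980). This shows that each of
$$|\operatorname{cov}_0(g\Delta_1,F_2)|,\qquad|\operatorname{cov}_0(F_1,g\Delta_2)|,\qquad|\operatorname{cov}_0(\tau\Delta_1,g\Delta_2)|$$
is at most $V$. In the term containing $g$ twice, we replace one factor by its envelope $\tau$:
$$\operatorname{cov}_0(g\Delta_1,g\Delta_2)\ge-\Big|\int\tau\Delta_1\int g\Delta_2\Big|=-\Big|\int\tau g\Delta_1\Delta_2-\operatorname{cov}_0(\tau\Delta_1,g\Delta_2)\Big|\ge-\int\tau^2\Delta_1\Delta_2-V.$$
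Finally, $q(1-q)\ge4\tau/9$. Conditioning on $X$,
$$\begin{aligned}\operatorname{cov}(f_1,f_2)&=\int q(1-q)\Delta_1\Delta_2+\operatorname{cov}_0\big(F_1+\tfrac13g\Delta_1,\,F_2+\tfrac13g\Delta_2\big)\\&\ge\int\frac{4\tau-\tau^2}9\Delta_1\Delta_2+\Big(1-\frac23-\frac19\Big)V\ge0.\qquad∎\end{aligned}$$

**Lemma A.4.** *With the notation (2), let $q=A+B\Gamma$, where $A,B\ge0$ are fixed functions with $A+B\le1$. Suppose that $B\ge B_0>0$ and $1/11\le\sum_z\pi_z\le1/4$ on a set $\Omega$, and that $88N\eta\le|\Omega|$. Then every estimator based on $N$ independent draws from $P_q$ satisfies*
$$\sup_{(U_z),(\omega_z)}\mathbb E\|\hat m-m\|^2\ge\frac{B_0^2|\Omega|}{576\cdot44}.$$

**Proof.** We bound the risk averaged over $(U_z)$ and $(\omega_z)$. Put $L_z=(\pi_z/U_z)^2$. For $x\in\Omega$, the events
$$E_z=\Big\{L_z(x)\ge1,\ \sum_{z'\ne z}L_{z'}(x)<1\Big\}$$
are disjoint. Since $\mathbb E\min\{1,L_{z'}(x)\}\le2\pi_{z'}(x)$, Markov's inequality and independence give $\mathbb P(E_z)\ge\pi_z(x)/2$.

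Fix the uniform variables so that $E_z$ holds, and fix $\omega_{z'}$ for $z'\ne z$. Switching $\omega_z$ changes $\Gamma(x)$ by at least $1/6$, hence $m(x)$ by at least $B_0/12$. At any point it changes $q$ by at most $\min\{1,L_z\}\le L_z^{1/4}$. The two sample laws therefore satisfy
$$\mathrm{TV}\le NU_z^{-1/2}\int\sqrt{\pi_z}.$$
Also $\mathbb E[1_{E_z}U_z^{-1/2}]\le2\sqrt{\pi_z(x)}$. By Lemma A.1(c), the averaged squared error at $x$ is at least
$$\frac{B_0^2}{576}\sum_z\Big(\frac{\pi_z(x)}2-2N\sqrt{\pi_z(x)}\int\sqrt{\pi_z}\Big).$$
The integral of the sum over $\Omega$ is at least $|\Omega|/22-2N\eta\ge|\Omega|/44$. ∎

We record two estimates. Suppose $|\partial_k\log\pi_z|\le L$ and $|\partial_k\partial_l\log\pi_z|\le L^2$ for all $z,k,l$. Then $|\partial_k\Lambda|\le2L\Lambda$ and $|\partial_k\partial_l\Lambda|\le6L^2\Lambda$, so
$$|\partial_k\Gamma|\le L/2,\qquad|\partial_k\partial_l\Gamma|\le3L^2.\tag{A6}$$
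Next, $\sqrt{1+y}\le1+y/2-y^2/16$ for $|y|\le1/2$. Hence the weights (4) satisfy
$$\sum_z\pi_z=\frac14,\qquad\eta\le\frac14\exp\Big(-\frac d8\int_0^1\varphi^2\Big).\tag{A7}$$

**Proof of Theorem 3.3.** The truncated sample is a function of the complete sample and the independent $T_i$. It therefore suffices to treat complete samples. By Lemma A.1(a), i.i.d. copies of an associated pair satisfy (R).

*(i)* Use (3) with $p=400\log N/d\le0.01$, and let $q=\Gamma/2$. This function is nondecreasing, so $P_q$ is associated. By (A6) with $L=1$, both (D) and (D$_1$) hold.

We have $\sum_z\pi_z=\Pi/(4\Pi_0)$, where $\Pi(x)=\prod_k\{1+p(e^{x_k}-1)\}$. Note that $\int_0^1(e^t-1)\,dt>0.718$ and $\int_0^1(e^t-1)^2dt<0.76$. Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, the function $\log\Pi$ has mean at least $0.71pd$ and variance at most $p^2d$.

By Chebyshev's inequality, $\log\Pi$ lies within $2p\sqrt d\le0.01pd$ of its mean on a set of volume at least $3/4$. Cover this range by at most $1+4p\sqrt d$ unit intervals. One of them provides $\Pi_0\ge e^{0.7pd}$ such that
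$$\Omega=\{\Pi_0/e\le\Pi\le\Pi_0\}\quad\text{satisfies}\quad|\Omega|\ge\frac{3/4}{1+1600\log N/\sqrt d}\ge\frac{3/4}{1+8\log N}.$$
On $\Omega$ we have $1/11\le\sum_z\pi_z\le1/4$. As $(\int_0^1e^{t/2}dt)^2<1.69$,
$$\eta\le\frac{(1+0.69p)^d}{4\Pi_0}\le\frac14e^{-pd/100}=\frac1{4N^4}.$$
Thus $88N\eta\le|\Omega|$ for $N\ge16$, and Lemma A.4 proves (i).

*(ii) Construction.* Put
$$w=d^{-1/(1+3s)},\qquad a=w^s,\qquad J=\lceil1/w\rceil,\qquad b=\lceil1/a\rceil/J.$$
Choose $C_s\ge96$ so large that the hypothesis forces $a\le1/2$ and $b\le1/4$. This is possible because $b\le2w^{1-s}$. Then
$$a^2d=d^{\beta_s},\qquad a^4bd\le2,\qquad1/J\le ab,\qquad aJ^s\le2.\tag{A8}$$
Use (4) with $\varphi(t)=a\sin(2\pi Jt)\,1\{b\le t\le1-b\}$, which is continuous. Define
$$\chi(t)=\Big(1-\frac{1-t}{2b}\Big)_+-\Big(1-\frac t{2b}\Big)_+,\qquad\ell(x)=a^2\sum_k\chi(x_k),$$
$$q_0=\sigma(\ell),\qquad\tau=q_0(1-q_0)=\sigma'(\ell),\qquad g=\frac{\tau\Gamma}{200},\qquad q=q_0+\frac g3.$$

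*Smoothness.* Fix a line parallel to an axis, with variable $t$. On it, $\Gamma$ is a function of $y=\varphi(t)$. By (A6) with $L=2$, its first two derivatives in $y$ are bounded by $1$ and $12$. By (A8),
$$|\Gamma(t)-\Gamma(t')|\le a\min\{2,2\pi J|t-t'|\}\le4\pi|t-t'|^s,$$
$$|\ell(t)-\ell(t')|\le a^2\min\{2,J|t-t'|\}\le2|t-t'|^s.$$
Hence $|q(t)-q(t')|\le|t-t'|^s$, and (D$_s$) holds.

*Association.* We verify that $H[q_0\pm g]\ge0$ on the same line. Let $\tau_0$ be the constant value of $\tau$ on $[2b,1-2b]$. Since $|\sigma''|\le\sigma'$, we have $\tau\ge\tau_0/2$ and $|\tau-\tau_0|\le2a^2\tau_0$ along the line.

Let $\Gamma^*\in[0,1]$ be the mean of $\Gamma$ over a period inside $[b,1-b]$. Then $|\Gamma-\Gamma^*|\le2a$ everywhere. Outside $[b,1-b]$ we have $\varphi=0$. Since the sine has mean zero, Taylor's formula gives the better bound $|\Gamma-\Gamma^*|\le3a^2$ there. Decompose
$$q_0\pm g=\Big(q_0\pm\frac{\Gamma^*\tau}{200}\Big)\pm\frac{r_1+r_2}{200},\qquad r_1=\tau_0(\Gamma-\Gamma^*)1_{[b,1-b]},\quad r_2=\tau(\Gamma-\Gamma^*)-r_1.$$
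Put $\mu(t)=\min\{t,1-t,b\}$. We bound the three parts in turn.

- The first part is a function of $\ell$ with derivative at least $\tau/2\ge\tau_0/4$. It therefore remains nondecreasing after subtracting $a^2\tau_0\chi/4$. Since $H[\chi]\ge\mu/2$, its transform $H$ is at least $a^2\tau_0\mu/8$.
- The function $r_1$ integrates to zero over each cell $[j/J,(j+1)/J]$. So $H[r_1]$ vanishes outside $[b,1-b]$ and is bounded by $2a\tau_0/J$ inside. By (A8), $|H[r_1]|\le2a^2\tau_0\mu$.
- The function $r_2$ is bounded by $5a^2\tau_0$ and is supported on a set of length $4b$. Since $H[r_2](t)=\int_0^1r_2(y)[1\{y>t\}-(1-t)]\,dy$, we get $|H[r_2]|\le5a^2\tau_0\min\{2t(1-t),4b\}\le20a^2\tau_0\mu$.

As $1/8>22/200$, both $q_0\pm g$ have property (E). By Proposition 4.2, $P_q$ is associated for every value of $(U_z)$ and $(\omega_z)$.

*Risk.* The function $\ell$ has mean zero and variance $4a^4bd/3\le8/3$. Hence $\Omega=\{|\ell|\le3\}$ has volume at least $2/3$. On it, $B=\tau/600\ge\sigma'(3)/600$. Since $\int\varphi^2\ge a^2/4$, (A7) gives
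$$\eta\le\tfrac14\exp(-d^{\beta_s}/32)\le\tfrac14N^{-3}.$$
Lemma A.4 completes the proof. ∎

**Proof of Proposition 4.3.** Take $q=\Gamma/2$ with the weights (4) and $\varphi(t)=(t-\frac12)/2$. Assumption (D) follows from (A6) with $L=1$. By (A7), $\eta\le e^{-d/384}/4$. Apply Lemma A.4 with $\Omega=[0,1]^d$. ∎

**Proof of Theorem 3.4.** *(i)* As before, condition on $I$ with $\nu\ge\delta N/2$. By (A5), it suffices to treat $\hat g^K$ for $g\in\{\psi,v\}$. For large $N$ we have $h\le1/4$, $d\le\log N$ and $h^{-d}\le N^{1-\varepsilon/2}$. Smoothing one coordinate at a time shows that the bias on $D$ is at most $Mdh^2$, which tends to zero.

Fix $x\in D$, and let $\zeta_i$ be $W_iK_d((x-X_i)/h)$ minus its mean. It is bounded by $1$, has variance at most $Mh^d$, and has coordinatewise Lipschitz constants at most $1/h$. Put $u=\lceil\log^2N\rceil$ and $L=\lceil\log^4N\rceil$, and split $I$ into residue classes modulo $L$.

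Within one class, expand $\mathbb E(\sum\zeta_i)^{2u}$ into at most $N^{2u}$ monomials. Separate the distinct indices of a monomial one at a time, using Lemma A.1(b). Its expectation then differs from that for independent copies by at most $4u^2h^{-2}\rho(L)$. By (R), the sum of these errors is at most $1$ for large $N$.

For independent copies, Bernstein's inequality bounds the $L^{2u}$ norm of the sum by $C(\sqrt{uNh^d}+u)$. Adding the $L$ classes gives
$$\big(\mathbb E|\hat g^K(x)-\mathbb E\hat g^K(x)|^{2u}\big)^{1/(2u)}\le CLuN^{-\varepsilon/4}.$$
Take a grid in $D$ with mesh at most $N^{-2}$ and at most $N^{2d}$ points. Passing to the maximum over the grid costs a factor $N^{d/u}\le e$. Passing from the grid to $D$ adds at most $2dh^{-d-1}N^{-2}$. Both resulting terms tend to zero.

*(ii)* Let $f(x)=(1-|x-x_0|_2^2)_+^3/6$, so that $|\partial_kf|\le1$ and $|\partial_k\partial_lf|\le2$. The functions $q=\sigma(S)$ and $q'=\sigma(S+f)$ are nondecreasing, and $P_q$ and $P_{q'}$ satisfy (D). Their regression functions differ at $x_0$ by an absolute constant, and agree outside the unit ball centred at $x_0$. That ball has volume at most $(2\pi e/d)^{d/2}$. Hence the sample laws satisfy $\mathrm{TV}\le N(2\pi e/d)^{d/2}\to0$, and Lemma A.1(c) applies. ∎

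**Proof of Proposition 4.1.** We use the classical fact that few points span little of the cube; compare Dyer, Füredi, and McDiarmid (1992). Since all $T_i<0$, the Lynden-Bell weights equal $1$. The estimator is thus a convex combination of the responses, with coefficients that do not depend on $k$. Let $\hat x$ be the vector of its values at $x$ in the $d$ models $Y=X^{(k)}$. Then $\hat x$ lies in the convex hull of $0,X_1,\dots,X_N$.

Fix the sample, take $x$ uniform, and put $y=x-x_0$. By Hoeffding's inequality, outside a set of volume $(N+2)e^{-d/72}\le1/2$ we have $|y|_2^2\ge d/16$, and $\langle y,z-x_0\rangle\le d/24$ for every $z\in\{0,X_1,\dots,X_N\}$. For such $x$, $\langle y,x-\hat x\rangle\ge d/48$. Since $|y|_2\le\sqrt d/2$, this gives $|x-\hat x|_2^2\ge d/576$. The $d$ risks therefore sum to at least $d/1152$. ∎
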